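\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\E}{{\mathbb E}}
\DeclareMathOperator{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scapro}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{On the attainability of link conditions\\ in nonparametric instrumental regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which link conditions of the nonparametric
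instrumental variables (NPIV) literature can be satisfied by some
instrument. For a normal regressor and the Hermite basis, we show that
the link weights $\lambda_k$ must exceed $c^k/k!$ infinitely often and
must obey $\log(1/\lambda_k)=o(k^2)$. Both limits are sharp, and both
lie beyond what a source condition permits. They determine the slowest
minimax rates that an exact link condition can produce. We obtain the
corresponding sharp limits for all regressor densities proportional to
$\exp(-\abs{x}^p)$, $p>1$. For a periodic regressor and the Fourier
basis, we give a necessary and sufficient condition on the weights.
Finally, weights can be attained in every uniformly bounded basis if
and only if they are summable.
\end{abstract}

\noindent KEY WORDS: Nonparametric instrumental regression; Link
condition; Source condition; Severe ill-posedness; Lancaster problem;
Minimax rate.

\section{Introduction}

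Much of the rate theory for nonparametric instrumental variables (NPIV)
regression rests on link conditions, see e.g., Chen and Rei{\ss} (2011),
Johannes and Schwarz (2010), Chen and Pouzo (2012), Chen and Christensen
(2018), Meunier, Li, Christensen and Gretton (2024), Kim, Meunier,
Gretton, Suzuki and Li (2025), and Baquet and Van Bever (2026). In the
formulation of Chen and Rei{\ss}, the researcher chooses (1) an operator
$B$ that measures the smoothness of functions of the regressor $X$; and
(2) an increasing function $\phi$. The conditional expectation operator
$K$ given the instrument $W$ is then assumed to satisfy
$\norm{Kh}\asymp\norm{[\phi(B^{-2})]^{1/2}h}$, and minimax rates are
expressed through $B$ and $\phi$. The function $\phi$ is allowed to
vanish at zero as fast as one likes.

The condition comes from regularization theory, where $K$ can be any
bounded operator; see Nair, Pereverzev and Tautenhahn (2005). A
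conditional expectation, however, preserves positivity and constants.
We know of no work that asks for which pairs $(B,\phi)$ an instrument
with the assumed property exists. Without an answer one cannot tell
whether a given rate theorem concerns any model at all. Nor can one tell
whether, for a given $B$, link conditions describe any degree of
ill-posedness that the source condition $K^\ast K=\phi(B^{-2})$ does not.

Section 2 formulates the question and gives a device for building
instruments. In Section 3, we show that the tails of an unbounded
regressor impose two limits on ill-posedness in the polynomial basis.
For a normal regressor they imply that the severely ill-posed model of
Chen and Rei{\ss} is nonempty exactly when $a\epsilon\le1$, in their
notation. In Section 4, we construct instruments that reach both limits,
which no instrument obeying the source condition can do, and we deduce
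the slowest possible minimax rates. In Section 5, we characterize all
attainable link conditions for the Fourier basis. Section 6 identifies
the weights that are attainable in every bounded basis. Section 7 lists
what remains open. The proofs are in the Appendix.

Three other lines of work are close to ours. First, the Lancaster (1958)
problem asks for the \emph{exact} eigenvalue sequences of Markov
operators with prescribed eigenfunctions. It is solved by Herglotz's
theorem for the Fourier basis, by Sarmanov and Bratoeva (1967) for
Hermite polynomials and by Gasper (1972) for a large family of Jacobi
polynomials; see also Tyan and Thomas (1975) and Bakry and Huet (2008).
Our question is the version of that problem in which quadratic forms are
prescribed up to constants and eigenfunctions are free. Second, Andrews
(2017) builds complete distributions from uniformly convergent bilinear
series of bounded functions. This gives existence for uniformly bounded
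bases and summable singular values. Third, theorems of
Iva\v{s}ev-Musatov type construct singular measures whose Fourier
coefficients lie below a given sequence; see K\"orner (1986). Section 5
needs bounds from both sides, for measures that may be absolutely
continuous.

\section{NPIV models and attainable link conditions}

The NPIV model is $Y=h(X)+U$ with $\E[U\,|\,W]=0$. We fix the law of $X$
and call \emph{instrument} any random element $W$ of a Polish space that
is defined jointly with $X$. Its operator $K:L^2_X\to L^2_W$ is
$Kh=\E[h(X)\,|\,W]$. A one-to-one recoding of $W$ does not change
$\norm{Kh}_W$, so $W$ may always be taken real-valued. For every
instrument constructed below, $X$ has a conditional density given $W$
with respect to its marginal law.

\subsection{Basic definitions}

Let $B$ have eigenvalues $0<\nu_k\uparrow\infty$ and an orthonormal
eigenbasis $u_0=1,u_1,u_2,\ldots$ of $L^2_X$. Put
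$\lambda_k=\phi(\nu_k^{-2})$. Only the order of these numbers matters, so
we work with \emph{weights} $1=\lambda_0\ge\lambda_1\ge\cdots>0$ that
tend to zero. We write $\asymp$ for two-sided bounds up to constant
factors, and $c,C$ for positive constants that may change from line to
line.

\begin{definition}
The weights $(\lambda_k)$ are attainable for the basis $(u_k)$ if there
are an instrument $W$ and constants $c,M>0$ such that, for all
$h\in L^2_X$,
\begin{equation}\label{link}
c^2\sum_k\lambda_k\abs{\scapro{h}{u_k}_X}^2\le\norm{Kh}_W^2
\le M^2\sum_k\lambda_k\abs{\scapro{h}{u_k}_X}^2 .
\end{equation}
\end{definition}

The upper and lower inequalities are the link and reverse link
conditions of Chen and Rei{\ss} (Assumptions 2.2 and 4.2; we use the
numbering of their arXiv version). Together they form the \emph{exact
link condition}. With $\nu_k=(k+1)^\epsilon$, their mildly and severely
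ill-posed cases are
\begin{equation}\label{cases}
\lambda_k\asymp(k+1)^{-2a\epsilon}\quad\text{and}\quad
\lambda_k\asymp\exp(-(k+1)^{a\epsilon}),\qquad a,\epsilon>0.
\end{equation}

The next lemma turns a family of functions into an instrument. The
functions may be very large, provided their negative parts and means are
correspondingly small.

\begin{lemma}\label{lem-build}
Suppose that $-\delta_k\le g_k\le\Gamma_k$ and $\E[g_k(X)]\le\delta_k$
for $k\ge1$, where $\delta_k,\Gamma_k\ge0$ and
$\sum_k\delta_k(\delta_k+\Gamma_k)<\infty$. Then there is an instrument
with
\[
\norm{Kh}_W^2\asymp\scapro{h}{1}_X^2+\sum_{k\ge1}\scapro{h}{g_k}_X^2
\quad\text{for all }h\in L^2_X .
\]
\end{lemma}

\subsection{Relation to source conditions}\label{sec-source}

Under a source condition the $u_k$ are eigenfunctions of $K^\ast K$. Let
$X'$ be a conditionally independent copy of $X$ given $W$. Then
$K^\ast Kh=\E[h(X')\,|\,X]$, so $K^\ast K$ is a Markov operator and we are
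in the setting of the Lancaster problem.

\begin{example}\label{ex-normal}
Let $X$ be centered normal and let $u_k$ be the Hermite polynomials. Take
a copy $Z$ of $X$ and a random $\varrho\in(0,1)$, with $X,Z,\varrho$
independent, and let $W=(\varrho,\varrho X+\sqrt{1-\varrho^2}Z)$. By
Mehler's formula, $K^\ast Ku_k=\E[\varrho^{2k}]u_k$. Hence completely
monotone weights are attainable. They include $(k+1)^{-\alpha}$ for
$\alpha>0$ and $\exp(-k^\beta)$ for $0<\beta\le1$.
\end{example}

If $X$ is unbounded and the $u_k$ are its orthonormal polynomials, a
source condition allows at most geometric decay (Sarmanov and Bratoeva
(1967), Tyan and Thomas (1975)). Indeed, let $\tilde\lambda_k$ be the
eigenvalues. Jensen's inequality gives
$K^\ast K(x^{2k})\ge(K^\ast K(x^2))^k$, and comparing leading coefficients
gives $\tilde\lambda_{2k}\ge\tilde\lambda_2^k$. Together with
\eqref{link} this implies $\lambda_k\ge c^k$. The argument is not
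available under \eqref{link} alone, since $K^\ast K$ then need not map
polynomials to polynomials.

\section{The limits to ill-posedness}

In this section and the next, $X$ has a density on $\R$ proportional to
$\exp(-\abs{x}^p)$ with $p>1$, and $u_k$ is its orthonormal polynomial of
degree $k$ with positive leading coefficient. We set
\[
\kappa:=2-2/p .
\]
The normal case is $p=2$, $\kappa=1$.

\begin{theorem}\label{thm-limit}
Suppose that $W$ is not independent of $X$ and that the upper inequality
in \eqref{link} holds. Then:

(1) There is $c>0$ such that $\lambda_k\ge c^k(k!)^{-\kappa}$ for
infinitely many $k$.

(2) $\log(1/\lambda_k)=o(k^p)$ as $k\to\infty$.
\end{theorem}

The reason is that $\PP(W\in E\,|\,X=x)$ is a bounded function of $x$ on
the whole line. If polynomials approximate such a function too well, it
must be constant. Part (1) and Example \ref{ex-normal} give the following
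at once.

\begin{corollary}
Let $X$ be normal. The mildly ill-posed weights in \eqref{cases} are
always attainable. The severely ill-posed weights are attainable if and
only if $a\epsilon\le1$. For $a\epsilon>1$, the link condition alone
forces $W$ to be independent of $X$.
\end{corollary}

\section{Instruments that reach the limits}

Theorem \ref{thm-limit} leaves room beyond geometric decay. We now show
that neither of its conclusions can be improved, even under the exact
link condition. Write $\tau_k:=k^{\kappa/2}\lambda_k^{1/(2k)}$ for
$k\ge1$. Theorem \ref{thm-limit}(1) says that $\limsup_k\tau_k>0$.

\begin{theorem}\label{thm-reach}
(1) Suppose that $\lambda_k^{1/k}\to0$, that $\tau_i\ge c\tau_k$ for all
$i\ge k\ge1$, and that
\begin{equation}\label{parity}
\lambda_{l-1}^2\le C\lambda_{l-2}\lambda_l,\qquad
\lambda_{l-1}\le C^l\lambda_l\qquad\text{for all even }l\ge2 .
\end{equation}
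Then $(\lambda_k)$ is attainable. In particular, for $0<b\le1$ and
$\gamma>0$, the weights $b^k(k!)^{-\gamma}$ are attainable if and only if
$\gamma\le\kappa$.

(2) For every positive sequence $\eta_k\to0$ there are attainable weights
with $\log(1/\lambda_k)\ge\eta_kk^p$ for infinitely many $k$.
\end{theorem}

The weights in (1), and those constructed for (2), decay faster than
every geometric sequence. By Subsection \ref{sec-source}, no instrument
attaining them has the $u_k$ as eigenfunctions of $K^\ast K$.

\subsection{The slowest minimax rates}

Consider the reduced form $Y_i=(Kh)(W_i)+V_i$, $i\le n$, with known $K$
and standard normal errors independent of the $W_i$. This is the
nonparametric indirect regression model of Chen and Rei{\ss}. For $r,R>0$
let
\[
\mathcal R_n:=\inf_{\hat h_n}\sup_{h\in H^r_R}\E_h[\norm{\hat h_n-h}_X^2],
\qquad
H^r_R:=\Big\{h:\sum_k\nu_k^{2r}\scapro{h}{u_k}_X^2\le R^2\Big\}.
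\]
This is also the minimax risk in the NPIV model of their Example 3.2,
with unit error variance, when the law of $(X,W)$ is known. It is a lower
bound when that law is unknown.

\begin{theorem}\label{thm-rate}
Let $\nu_k\asymp(k+1)^\epsilon$.

(1) If $K$ satisfies the exact link condition for any weights at all, then
\[
\mathcal R_n=o\big((\log n)^{-2r\epsilon/p}\big)\quad\text{and}\quad
\liminf_{n\to\infty}\Big(\frac{\log n}{\log\log n}\Big)^{2r\epsilon}
\mathcal R_n<\infty .
\]
If in addition the $u_k$ are eigenfunctions of $K^\ast K$, then
$\mathcal R_n=O((\log n)^{-2r\epsilon})$.

(2) There is an instrument satisfying an exact link condition with
$\mathcal R_n\asymp(\log\log n/\log n)^{2r\epsilon}$.

(3) For every positive sequence $\zeta_n\to0$ there is an instrument
satisfying an exact link condition with
$\mathcal R_n\ge\zeta_n(\log n)^{-2r\epsilon/p}$ for infinitely many $n$.
\end{theorem}

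A jointly normal pair $(X,W)$ gives the rate $(\log n)^{-2r\epsilon}$.
Other instruments for the same regressor can be worse while obeying an
exact link condition. Along a subsequence they lose at most a power of
$\log\log n$, and their risk is always of smaller order than the square
root of the normal rate.

\section{A characterization for a periodic regressor}

Now let $X$ be uniform on $\R/2\pi\mathbb Z$ and let $B=I-d^2/dx^2$. This
generates the periodic Sobolev scale of Example 2.4 in Chen and Rei{\ss}.
We use the basis $u_k(x)=e^{ikx}$, $k\in\mathbb Z$, with weights
$\lambda_{\abs{k}}$. Here rapid decay is no obstacle, but abrupt decay
can be. Let $\D:=\{1,2,4,\ldots\}$, and for $L>1$ and $s\in\D$ define
\[
\omega_L(s):=\max\{\lambda_k:\ k\ge s,\ \lambda_{k+s}\le\lambda_k/L\},
\qquad\max\emptyset:=0 .
\]
This is the greatest height, from frequency $s$ on, at which the weights
drop by the factor $L$ within $s$ steps.

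\begin{theorem}\label{thm-circle}
The following are equivalent.

(1) The weights are attainable.

(2) There is a symmetric probability measure $Q$ on the circle whose
Fourier coefficients satisfy $\hat Q(k)\asymp\lambda_k$, $k\ge0$.

(3) There are $L>1$ and $C<\infty$ such that
\begin{equation}\label{drop}
\sum_{s\in\D,\ s\ge N}\omega_L(s)\le\frac CN\sum_{k=0}^{N-1}\lambda_k
\qquad\text{for all }N\in\D .
\end{equation}
In this case the instrument can be chosen so that the $u_k$ are
eigenfunctions of $K^\ast K$.
\end{theorem}

Thus link and source conditions allow the same weights on the circle, in
contrast with Section 4.

\begin{remark}
If $\lambda_{2k}\ge c\lambda_k$ for all $k$, then $\omega_L=0$ for
$L>1/c$. If $\sum_k\lambda_k<\infty$, then
$\omega_L(s)\le\lambda_s\le C/s$. In either case \eqref{drop} holds. Hence
all the weights in \eqref{cases} are attainable on the circle.
\end{remark}

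\begin{example}
Let $0<\alpha<1$ and let $1\le b_k\to\infty$ arbitrarily slowly. There
are unattainable weights with $k^{-\alpha}\le\lambda_k\le b_kk^{-\alpha}$
for $k\ge1$. Take $\lambda_k=N_i^{-\alpha}$ on the intervals
$[N_i,2^iN_i]$ and $\lambda_k=k^{-\alpha}$ elsewhere, with $N_i\in\D$
growing fast enough. For fixed $L$ and large $i$, the drop after
$k=2^iN_i$ gives $\omega_L(s)\ge N_i^{-\alpha}$ for
$N_i\le s\le2^iN_i$. At $N=N_i$ the left side of \eqref{drop} is then at
least $iN_i^{-\alpha}$, while the right side is $O(N_i^{-\alpha})$.
\end{example}

\section{More on the choice of basis}

The previous sections show that attainability depends on $B$. The next
result identifies when it does not, among bounded bases.

\begin{theorem}\label{thm-universal}
(1) For any law of $X$ and any basis with $u_0=1$, the weights are
attainable if $\sum_k\lambda_k\norm{u_k}_\infty^2<\infty$.

(2) If $\sum_k\lambda_k=\infty$, the weights are unattainable for some
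ordering of the real trigonometric basis with $u_0=1$.

Hence weights are attainable for every uniformly bounded basis with
$u_0=1$ if and only if they are summable.
\end{theorem}

In the mildly ill-posed case the threshold is $a\epsilon>1/2$. Part (1)
also shows that arbitrarily fast decay is possible in any basis of
bounded functions, such as the Legendre polynomials on an interval. By
the lower bound in \eqref{riskbounds} below, which holds in any basis,
$\mathcal R_n$ can then tend to zero arbitrarily slowly. The limits in
Theorems \ref{thm-limit} and \ref{thm-rate} are therefore caused by the
tails of the regressor.

\section{Perspectives}

We have characterized the attainable link conditions for the Fourier
basis and found the sharp limits on their decay for polynomial bases on
the line. For the latter bases we do not have a description of all
attainable sequences.

Two further questions remain. Our instruments are subject to no
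smoothness requirement in $w$, whereas estimation of an unknown $K$ needs
one; such a requirement may exclude more weights. One may also seek the
analogue of \eqref{drop} for the Laplacian in several dimensions.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item \textsc{Andrews, D.W.K.} (2017): ``Examples of $L^2$-complete and
boundedly-complete distributions,'' \emph{Journal of Econometrics}, 199,
213--220.
\item \textsc{von Bahr, B. and C.-G. Esseen} (1965): ``Inequalities for
the $r$th absolute moment of a sum of random variables, $1\le r\le2$,''
\emph{Ann. Math. Statist.}, 36, 299--303.
\item \textsc{Bakry, D. and N. Huet} (2008): ``The hypergroup property and
representation of Markov kernels,'' \emph{S\'eminaire de Probabilit\'es
XLI}; arXiv:math/0601605.
\item \textsc{Baquet, G. and G. Van Bever} (2026): ``Nonparametric
instrumental kernel regression: the well- and misspecified setting under
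general link conditions,'' arXiv:2611.21391.
\item \textsc{Boas, R.P.} (1954): \emph{Entire Functions}, Academic Press.
\item \textsc{Chen, X. and T. Christensen} (2018): ``Optimal sup-norm rates
and uniform inference on nonlinear functionals of nonparametric IV
regression,'' \emph{Quantitative Economics}, 9, 39--84.
\item \textsc{Chen, X. and D. Pouzo} (2012): ``Estimation of nonparametric
conditional moment models with possibly nonsmooth generalized
residuals,'' \emph{Econometrica}, 80, 277--321.
\item \textsc{Chen, X. and M. Rei\ss} (2011): ``On rate optimality for
ill-posed inverse problems in econometrics,'' \emph{Econometric Theory},
27, 497--521; arXiv:0709.2003.
\item \textsc{Gasper, G.} (1972): ``Banach algebras for Jacobi series and
positivity of a kernel,'' \emph{Annals of Mathematics}, 95, 261--280.
\item \textsc{Johannes, J. and M. Schwarz} (2010): ``Partially adaptive
nonparametric instrumental regression,'' arXiv:1003.3128.
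\item \textsc{Kim, J., D. Meunier, A. Gretton, T. Suzuki and Z. Li} (2025):
``Optimality and adaptivity of deep neural features for instrumental
variable regression,'' arXiv:2501.04898.
\item \textsc{K\"orner, T.W.} (1986): ``On the theorem of
Iva\v{s}ev-Musatov III,'' \emph{Proc. London Math. Soc.}, 53, 143--192.
\item \textsc{Lancaster, H.O.} (1958): ``The structure of bivariate
distributions,'' \emph{Ann. Math. Statist.}, 29, 719--736.
\item \textsc{Lubinsky, D.S., H.N. Mhaskar and E.B. Saff} (1988): ``A proof
of Freud's conjecture for exponential weights,'' \emph{Constructive
Approximation}, 4, 65--83.
\item \textsc{Meunier, D., Z. Li, T. Christensen and A. Gretton} (2024):
``Nonparametric instrumental regression via kernel methods is minimax
optimal,'' arXiv:2411.19653.
\item \textsc{Nair, M., S. Pereverzev and U. Tautenhahn} (2005):
``Regularization in Hilbert scales under general smoothing conditions,''
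\emph{Inverse Problems}, 21, 1851--1869.
\item \textsc{Ransford, T.} (1995): \emph{Potential Theory in the Complex
Plane}, Cambridge University Press.
\item \textsc{Sarmanov, O.V. and Z.N. Bratoeva} (1967): ``Probabilistic
properties of bilinear expansions of Hermite polynomials,'' \emph{Theory
Probab. Appl.}, 12, 470--481.
\item \textsc{Tyan, S. and J.B. Thomas} (1975): ``Characterization of a
class of bivariate distribution functions,'' \emph{J. Multivariate
Analysis}, 5, 227--235.
\item \textsc{Zygmund, A.} (1959): \emph{Trigonometric Series}, 2nd ed.,
Cambridge University Press.
\end{list}
\endgroup

\bigskip
\begin{center}{\Large\textbf{Appendix: Proofs}}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lem-build}]
Put $G_k=g_k+\delta_k\ge0$ and $\mu_k=\E[G_k(X)]\le2\delta_k$. Then
$G=\sum_k\mu_kG_k$ is bounded by a constant $A>0$. Define $W$ by
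\[
\PP(W=k\,|\,X)=\frac{\mu_kG_k(X)}{2A}\quad(k\ge1),\qquad
\PP(W=0\,|\,X)=1-\frac{G(X)}{2A}\ge\frac12 .
\]
If $\mu_k>0$, then $\PP(W=k)=\mu_k^2/(2A)$ and
$(Kh)(k)=\scapro{h}{G_k}_X/\mu_k$. If $\mu_k=0$, then $G_k(X)=0$ almost
surely. Hence
\[
\norm{Kh}_W^2=\frac1{2A}\sum_{k\ge1}\scapro{h}{G_k}_X^2
+\frac{\scapro{h}{1-G/(2A)}_X^2}{\PP(W=0)} .
\]
We have $\scapro{h}{G}_X^2\le\sum_k\mu_k^2\sum_k\scapro{h}{G_k}_X^2$, and
$\norm{Kh}_W^2\ge\scapro{h}{1}_X^2$ by Jensen's inequality. So
$\norm{Kh}_W^2\asymp\scapro{h}{1}_X^2+\sum_k\scapro{h}{G_k}_X^2$. Since
$\sum_k\delta_k^2<\infty$, we may replace $G_k$ by $g_k$ in this form.
\end{proof}

\noindent\textbf{Preliminaries for Sections 3 and 4.}
Put $\theta=1/p$ and $\rho_k=\lambda_k^{1/(2k)}\le1$, so that
$\tau_k=k^{1-\theta}\rho_k$. Let $\mathcal H$ be the Hilbert space with
norm $\norm{g}_{\mathcal H}^2=\sum_k\scapro{g}{u_k}_X^2/\lambda_k$.

The polynomials satisfy $xu_k=a_{k+1}u_{k+1}+a_ku_{k-1}$ with $u_{-1}=0$,
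and $a_k/k^\theta$ has a finite positive limit (Lubinsky, Mhaskar and
Saff (1988)). The zeros of $u_k$ are the eigenvalues of the truncated
Jacobi matrix, so they lie in $[-Ck^\theta,Ck^\theta]$. The leading
coefficient is $(a_1\cdots a_k)^{-1}\le(C/k^\theta)^k$. Since
$(m/k)^k\le e^m$, we get for $m\ge1$ and complex $z$
\begin{equation}\label{poly}
\max_{k\le m}\abs{u_k(z)}\le C^m(1+\abs{z}/m^\theta)^m,\qquad
\E[X^{4m}]^{1/4}\le(Cm^\theta)^m ,
\end{equation}
the second bound by Stirling's formula.

Let $l\ge2$ be even and $\abs{x}\ge2\max_{i\le l}a_i$. The ratios
$r_i=a_iu_i(x)/(xu_{i-1}(x))$ satisfy $r_1=1$ and
$r_{i+1}=1-a_i^2/(x^2r_i)$. By induction $r_i\in[\frac12,1]$ for
$i\le l$. So there is a constant $D$ such that
\begin{equation}\label{sign}
u_{l-2}(x)>0,\quad u_l(x)>0,\quad u_{l-1}(x)^2\le D^2u_{l-2}(x)u_l(x)
\quad\text{for }\abs{x}\ge Cl^\theta .
\end{equation}

We also use the classical inequalities of Markov, Chebyshev and
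Bernstein. If $P$ is a polynomial of degree at most $d$ with
$\abs{P}\le1$ on $[-T,T]$, then $\abs{P'}\le d^2/T$ there, and
\begin{equation}\label{growth}
\abs{P(x)}\le(2\abs{x}/T)^d\quad(x\in\R,\ \abs{x}\ge T),\qquad
\abs{P(z)}\le e^{d\abs{z}/T}\quad(z\in\mathbb C).
\end{equation}
If $g$ is entire of exponential type at most $\tau$ and bounded on $\R$,
then (Boas (1954), Chapter 11)
\begin{equation}\label{bernstein}
\norm{g^{(i)}}_\infty\le\tau^i\norm{g}_\infty,\quad\text{hence}\quad
\abs{g^{(i)}(0)}/i!\le(e\tau/i)^i\norm{g}_\infty\qquad(i\ge1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-limit}]
There is a set $E$ for which $g(x)=\PP(W\in E\,|\,X=x)\in[0,1]$ is not
almost surely constant. Since $\abs{\scapro{g}{h}_X}\le\norm{Kh}_W$ for
all $h$, the upper inequality in \eqref{link} gives
$\norm{g}_{\mathcal H}\le M$.

(1) If the assertion fails, then $\tau_k\to0$, and so $\rho_k\to0$. By
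\eqref{poly} the expansion of $g$ in the $u_k$ is dominated by
\[
M+M\sum_{k\ge1}\Big(C\rho_k+\frac{C\tau_k\abs{z}}{k}\Big)^k
\le C'+M\sum_{k\ge1}\frac{(2C\tau_k\abs{z})^k}{k!}.
\]
Thus $g$ has an entire version of exponential type zero, which is bounded
on $\R$. By \eqref{bernstein} it is constant, a contradiction.

(2) If the assertion fails, there is $b>0$ with
$\lambda_k\le\exp(-2(bk)^p)$ for infinitely many $k$. We let
$k\to\infty$ through these values. Put $T=bk$ and
$P_k=\sum_{i<k}\scapro{g}{u_i}_Xu_i$. From
$\norm{g-P_k}_X^2\le M^2\lambda_k$ we obtain
\begin{equation}\label{close}
\int_{-T}^T(g-P_k)^2\,dx\le Ce^{-T^p}.
\end{equation}
If $\max_{[-T,T]}\abs{P_k}>2$, Markov's inequality gives
$\abs{P_k}\ge3/2$ on a subinterval of length $T/(4k^2)$. This contradicts
\eqref{close} for large $k$. Hence $\abs{P_k(z)}\le2e^{\abs{z}/b}$ by
\eqref{growth}. By Montel's theorem and \eqref{close}, $P_k$ converges
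locally uniformly to an entire version of $g$, which obeys the same
bound.

Put $d_k=g-P_k$. Cauchy's estimate gives $\abs{d_k'}\le Ce^k$ on
$[-T,T]$. On this interval, therefore,
\[
\max d_k^2\le\frac1{2T}\int d_k^2
+2\Big(\int d_k^2\int d_k'^{\,2}\Big)^{1/2}\le\exp(-T^p/2+Ck).
\]
Fix $\Lambda>1$. On the disc $\abs{z}\le2\Lambda T$ we have
$\abs{d_k}\le4e^{2\Lambda k}$. In this disc slit along $[-T,T]$, the
harmonic measure of the slit is at least some $\alpha>0$ at all points
with $\abs{z}\le\Lambda T$. By scaling, $\alpha$ depends on $\Lambda$
only. The two-constants theorem (Ransford (1995)) yields
\[
\abs{d_k(z)}\le\exp(-\alpha T^p/4+C_\Lambda k)\qquad
\text{for }\abs{z}\le\Lambda T .
\]
As $p>1$, this tends to zero. So $\abs{P_k}\le2$ on
$[-\Lambda T,\Lambda T]$ for large $k$, and \eqref{growth} now gives
$\abs{g(z)}\le2e^{\abs{z}/(\Lambda b)}$. Letting $\Lambda\to\infty$ shows
that $g$ is bounded on $\mathbb C$, hence constant. This is again a
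contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-reach}]
We construct a Riesz basis of $\mathcal H$ to which Lemma \ref{lem-build}
applies. The first three steps serve both parts. In them we assume
\eqref{parity} and $\rho_k\to0$. Constants $C$ depend only on $p$ and on
the constants in the hypotheses. They do not depend on the large
parameter $A\ge8e$ used below.

\emph{Step 1: a basis that is positive in the tails.}
The functions $e_k=\lambda_k^{1/2}u_k$ form an orthonormal basis of
$\mathcal H$. Put $f_0=1$. For even $l\ge2$ put
$b_l=(\lambda_{l-1}/\lambda_l)^{1/2}$ and
\[
f_l=e_l,\qquad
f_{l-1}=\lambda_l^{1/2}\big(Du_l+b_lu_{l-1}+Db_l^2u_{l-2}\big).
\]
Then $f_{l-1}=e_{l-1}+De_l+D\lambda_{l-1}(\lambda_{l-2}\lambda_l)^{-1/2}
e_{l-2}$. By \eqref{parity}, $f_k=(I+S)e_k$ for an operator $S$ on
$\mathcal H$ with $\norm{S}\le C$ and $S^2=0$. So $I+S$ has the inverse
$I-S$.

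Let $\bar k$ denote $k$ rounded up to an even number. For each $k\ge1$ we
shall choose an even $m=m(k)\ge k$ with $\lambda_m=\lambda_{\bar k}$. By
\eqref{poly} and \eqref{parity},
\begin{equation}\label{fk}
\abs{f_k(x)}\le(C\rho_m)^m(1+\abs{x}/m^\theta)^m,\qquad
\E\abs{f_k(X)}\le(C\rho_m)^m .
\end{equation}
By \eqref{sign} and the inequality of arithmetic and geometric means,
$f_k(x)\ge0$ for $\abs{x}\ge Cm^\theta$. Hence $f_k\ge-(C\rho_m)^m$ on
$\R$.

\emph{Step 2: a flat cut-off.}
For $N\ge1$ let $\Pi_N$ be the Taylor polynomial of degree $N-1$ of
$(y/\sin y)^{2N}$, and put
\[
\chi_N(y)=\Pi_N(y)\,(\sin y/y)^{2N}.
\]
This function is entire of type $2N$, and $\chi_N(y)=1+O(y^N)$ at zero.
The series of $y/\sin y$ is even, has nonnegative coefficients and
converges for $\abs{y}<\pi$. So $0\le\chi_N\le1$ on $[-\pi/2,\pi/2]$.
Outside this interval
$0\le\Pi_N(y)\le(2\abs{y}/\pi)^N(\pi/2)^{2N}$, which gives
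$\chi_N(y)\le(\pi/(2\abs{y}))^N$. Therefore
$0\le\chi_N(y)\le\min\{1,(2/\abs{y})^N\}$ on $\R$. With \eqref{growth} it
follows, for a polynomial $P$ of degree at most $d\le N$ and $t>0$, that
\begin{equation}\label{cut}
\abs{P(x)\chi_N(x/t)}\le2^{d-N}\max_{[-4t,4t]}\abs{P}\qquad
\text{for }\abs{x}\ge4t .
\end{equation}
Now define $g_k^0(x)=f_k(x)\chi_{2m}(x/t)$ with
$t=Am/\tau_m=Am^\theta/\rho_m$. This function has type $4\tau_m/A$, and
$g_k^0-f_k=O(x^{2m})$ at zero. By \eqref{fk} and \eqref{cut},
\begin{equation}\label{g0}
\norm{g_k^0}_\infty\le\Gamma_m:=(CA)^m,\qquad
\abs{g_k^0}\le\abs{f_k},\qquad g_k^0\ge-(C\rho_m)^m .
\end{equation}

\emph{Step 3: reduction.}
We claim that it suffices to find, for a large enough $A$, entire
functions $g_k$, $k\ge1$, with these properties:
\begin{itemize}
\item[(a)] $g_k-f_k=\sum_{i\ge2m}c_ix^i$, where
$\abs{c_i}\le2\Gamma_m\,(C\tau_i/(Ai))^i$;
\item[(b)] $-\delta_k\le g_k\le2\Gamma_m$ on $\R$ and
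$\E[g_k(X)]\le\delta_k$, where $\delta_k^{1/m(k)}\to0$.
\end{itemize}
Indeed, \eqref{poly} gives
$\norm{x^i}_{\mathcal H}\le\lambda_i^{-1/2}\norm{x^i}_X\le(Ci/\tau_i)^i$.
For large $A$ the series in (a) thus converges in $\mathcal H$, and
\[
\norm{g_k-f_k}_{\mathcal H}\le2\Gamma_m\sum_{i\ge2m}(C/A)^i
\le(C'/A)^m\le(C'/A)^k .
\]
Set $g_0=1$. The map $e_k\mapsto g_k-f_k$ has Hilbert--Schmidt norm
$O(1/A)$. By Step 1, the map $e_k\mapsto g_k$ is bounded and invertible
on $\mathcal H$ once $A$ is large. For $h\in L^2_X$ let
$\tilde h=\sum_k\lambda_k\scapro{h}{u_k}_Xu_k$. Then
\[
\sum_{k\ge0}\scapro{h}{g_k}_X^2
=\sum_{k\ge0}\scapro{\tilde h}{g_k}_{\mathcal H}^2
\asymp\norm{\tilde h}_{\mathcal H}^2
=\sum_k\lambda_k\scapro{h}{u_k}_X^2 .
\]
By (b), $\delta_k(\delta_k+2\Gamma_{m(k)})\le2^{-k}$ for large $k$. Lemma
\ref{lem-build} now proves the claim.

\emph{Step 4: proof of (1).}
Take $m(k)=\bar k$ and $g_k=g_k^0$. For $i\ge2m$ the number $c_i$ is a
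Taylor coefficient of $g_k^0$. So (a) follows from \eqref{bernstein} and
$\tau_m\le\tau_i/c$. Property (b) holds with $\delta_k=(C\rho_m)^m$, by
\eqref{fk} and \eqref{g0}. The weights $b^k(k!)^{-\gamma}$ satisfy
\eqref{parity} and have $\tau_k\asymp k^{(\kappa-\gamma)/2}$. They are
therefore attainable for $\gamma\le\kappa$. For $\gamma>\kappa$ they are
excluded by Theorem \ref{thm-limit}(1).

\emph{Step 5: the weights for (2).}
We shall give the $g_k$ long gaps in their Taylor series, as in
Ostrowski's examples of overconvergence. The weights can then be very
small on the gaps. Put $\ell_j=2^jA$, $\sigma_1=1$ and $N_0=0$. Given
$\sigma_j$ and $N_{j-1}$, choose a large even $k_j>N_{j-1}$ and set
\[
t_j=\frac{k_j}{\ell_j\sigma_j},\qquad
N_j=2\Big\lfloor\tfrac12(t_j/\ell_j^2)^p\Big\rfloor,\qquad
\sigma_{j+1}=\frac{\ell_jN_j}{t_j},\qquad
\beta_j=(4e/\ell_j)^{k_j}.
\]
Call $[N_{j-1},k_j]$ the $j$th stretch and $(k_j,N_j)$ the $j$th gap. Let
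$\lambda_0=1$,
\[
\lambda_i=(\sigma_j/i^{1-\theta})^{2i}\text{ on the $j$th stretch},\qquad
\lambda_i=\lambda_{N_j}\text{ on the $j$th gap}.
\]
For fixed $j$, the number $N_j$ grows like a multiple of $k_j^p$. Since
$p>1$ and $\eta_k\to0$, we can take $k_j$ so large that
\[
t_j\ge j,\quad N_j\ge2k_j,\quad 2^{1+k_j-N_j}\le\beta_j,\quad
e^{-N_j}\le\lambda_{k_j},\quad N_j\ge\eta_{k_j+1}(k_j+1)^p .
\]
Then $\sigma_{j+1}\ge\sigma_j\ge1$ and
$\rho_{N_j}=\ell_jN_j^\theta/t_j\le1/\ell_j$. Moreover $\rho_i$ decreases
on each stretch, and $\rho_i\le\rho_{N_j}$ on the $j$th gap. Hence
$\rho_i\to0$ and $\lambda_{k_j+1}=\lambda_{N_j}\le e^{-N_j}$. So the
weights are nonincreasing, and they satisfy the inequality in (2) at each
$k=k_j+1$.

For even $l$, either $l-2$ and $l$ lie in one stretch, or
$\lambda_{l-1}=\lambda_l$. In both cases
$\lambda_{l-1}^2\le4^\kappa\lambda_{l-2}\lambda_l$ and
$\lambda_{l-1}\le(el)^\kappa\lambda_l$. Thus \eqref{parity} holds with
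constants independent of $A$ and of the $k_j$, and $A$ can be fixed in
advance as Step 3 requires. Note that $\tau_i=\sigma_j$ on the $j$th
stretch.

\emph{Step 6: the functions for (2).}
Fix $k\ge1$. Let $m=m(k)$ be the least even number $\ge k$ that lies in a
stretch, say the $j_0$th. Start from $G_{j_0}=g_k^0$. For $j\ge j_0$ let
$P_j$ be the Taylor polynomial of degree $k_j$ of $G_j$, and put
\[
G_{j+1}(x)=P_j(x)\chi_{N_j}(x/t_j).
\]
This function is bounded and has type $2\sigma_{j+1}/\ell_j$. So each
$G_j$ has type at most $4\sigma_j/A\le\sigma_j$. By Taylor's formula and
\eqref{bernstein},
\begin{equation}\label{taylor}
\abs{G_j-P_j}\le\frac{(4t_j\sigma_j)^{k_j+1}}{(k_j+1)!}\norm{G_j}_\infty
\le\beta_j\norm{G_j}_\infty\qquad\text{on }[-4t_j,4t_j].
\end{equation}
Outside this interval \eqref{cut} gives
$\abs{G_{j+1}}\le\beta_j\norm{G_j}_\infty$. Hence
$\abs{G_{j+1}-\psi_jG_j}\le\beta_j\norm{G_j}_\infty$ on $\R$, for a
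function $\psi_j$ with values in $[0,1]$. As $\sum_j\beta_j\le1/2$,
induction from \eqref{g0} yields, for all $j\ge j_0$,
\begin{equation}\label{Gj}
\norm{G_j}_\infty\le2\Gamma_m,\qquad\abs{G_j}\le\abs{f_k}+\delta',\qquad
G_j\ge-(C\rho_m)^m-\delta',
\end{equation}
where $\delta'=2\Gamma_m\sum_{j\ge j_0}\beta_j
\le2\Gamma_m(8e/\ell_{j_0})^m$.

The Taylor coefficients of degree at most $k_j$ do not change after stage
$j$. Let $g_k$ be the power series with the limiting coefficients. The
coefficients of $g_k-f_k$ vanish below degree $2m$ and on the gaps with
$j\ge j_0$. For $i\ge2m$ in the $j$th stretch, the $i$th coefficient is
that of $G_j$. By \eqref{bernstein} its modulus is at most
$2\Gamma_m(4e\tau_i/(Ai))^i$. This is (a), and $g_k$ is entire because
$\tau_i/i\to0$.

The $P_j$ are partial sums of $g_k$. So $G_j\to g_k$ pointwise on $\R$,
by \eqref{taylor}, and $g_k$ inherits \eqref{Gj}. This gives (b) with
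$\delta_k=(C\rho_m)^m+\delta'$, since $\rho_m\to0$ and
$\ell_{j_0}\to\infty$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
We first show that \eqref{link} implies, for all $m,k\ge1$,
\begin{equation}\label{riskbounds}
\mathcal R_n\le C\nu_m^{-2r}+C^mn^{-1/4}/\lambda_m,\qquad
\mathcal R_n\ge c\nu_k^{-2r}\ \text{ if }n\lambda_k\le1 .
\end{equation}
The lower bound follows from testing between $\pm R\nu_k^{-r}u_k$, whose
Kullback--Leibler divergence is at most $Cn\lambda_k$.

For the upper bound let $\hat b_j=n^{-1}\sum_iY_i(Ku_j)(W_i)$ for $j<m$.
By the inequalities of H\"older and Jensen and by \eqref{poly}, the
summands have $L^{4/3}$-norm at most
$\norm{Y}_{L^2}\norm{u_j(X)}_{L^4}\le C^m$. For independent centered
$Z_i$ one has $\E\abs{\sum_iZ_i}^{4/3}\le2\sum_i\E\abs{Z_i}^{4/3}$ (von
Bahr and Esseen (1965)). Hence
$\E\abs{\hat b_j-\scapro{Kh}{Ku_j}_W}\le C^mn^{-1/4}$.

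Let $\hat h_n$ minimize
$\sum_{j<m}\abs{\hat b_j-\scapro{Kg}{Ku_j}_W}$ over $g$ in the compact
set $H^r_R$, and put $d=\hat h_n-h$. Then
$Z=\sum_{j<m}\abs{\scapro{Kd}{Ku_j}_W}$ has mean at most $C^mn^{-1/4}$.
Write $d=d_1+d_2$, where $d_1$ is the projection on
$u_0,\ldots,u_{m-1}$. We have $\norm{d_1}_X\le C$,
$\norm{d_2}_X\le2R\nu_m^{-r}$ and
\[
\norm{Kd}_W^2=\scapro{Kd}{Kd_1}_W+\scapro{Kd}{Kd_2}_W
\le CZ+M\lambda_m^{1/2}\norm{d_2}_X\norm{Kd}_W .
\]
Thus $c^2\lambda_m\norm{d_1}_X^2\le\norm{Kd}_W^2
\le2CZ+M^2\lambda_m\norm{d_2}_X^2$, which proves \eqref{riskbounds}.

(1) Take $m=\lceil A(\log n)^{1/p}\rceil$. Theorem \ref{thm-limit}(2)
gives $C^m/\lambda_m=n^{o(1)}$. So
$\limsup_n(\log n)^{2r\epsilon/p}\mathcal R_n\le CA^{-2r\epsilon}$ for
every $A$. Next, Theorem \ref{thm-limit}(1) and $\kappa<2$ give
$\lambda_m\ge m^{-2m}$ for infinitely many $m$. For these take
$n=m^{12m}$. Then $\mathcal R_n\le Cm^{-2r\epsilon}$ and
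$m\asymp\log n/\log\log n$. In the eigenfunction case
$\lambda_m\ge c^m$, and we take for $m$ a small multiple of $\log n$.

(2) Use the weights $(k!)^{-\kappa}$. In \eqref{riskbounds} take for $m$
a small and for $k$ a large multiple of $\log n/\log\log n$.

(3) We may assume that $\zeta_n$ is nonincreasing. Choose $\eta_k\to0$
with $\eta_k\ge k^{1-p}$ and $\eta_k^{2r\epsilon/p}/\zeta_k\to\infty$,
and apply Theorem \ref{thm-reach}(2). For the indices $k$ found there,
$n=\lfloor\exp(\eta_kk^p)\rfloor$ satisfies $n\ge k$ and
$n\lambda_k\le1$. Hence
$\mathcal R_n\ge c\,\eta_k^{2r\epsilon/p}(\log n)^{-2r\epsilon/p}$, which
exceeds $\zeta_n(\log n)^{-2r\epsilon/p}$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-circle}]
Throughout, $s$, $s'$ and $N$ range over $\D$.

\emph{(1) implies (2).} Let $X'$ be a conditionally independent copy of
$X$ given $W$, and let $Q$ be the law of $X-X'$. Then
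$\hat Q(k)=\norm{Ku_k}_W^2\asymp\lambda_k$.

\emph{(2) implies (3).} The argument localizes the usual proof that
Fourier transforms of measures lie in the Besov space $B^0_{\infty,1}$.
Suppose that $\lambda_k/M\le\hat Q(k)\le M\lambda_k$, and let $L=2M^2$. If
$\omega_L(s)>0$, let $k\ge s$ attain the maximum in its definition. Let
$\xi$ be the sum of two independent variables uniform on
$\{0,\ldots,\lceil s/2\rceil-1\}$. Since $0\le\xi\le s$,
\begin{align*}
\frac{\omega_L(s)}{2M}
&\le\E\big[\hat Q(k-s+\xi)-\hat Q(k+s+\xi)\big]
\le\int_{-\pi}^{\pi}\abs{1-e^{2ist}}\,\abs{\E e^{i\xi t}}\,Q(dt)\\
&\le C\int_{-\pi}^{\pi}\min\{s\abs{t},(st)^{-2}\}\,Q(dt).
\end{align*}
Summed over $s\ge N$, the last integrand is at most $C/(1+N^2t^2)$. With
$q=1-1/N$ we have
\[
\frac1{1+N^2t^2}\le\frac{(1-q)^2}{\abs{1-qe^{it}}^2}
=\frac{1-q}{1+q}\sum_{k\in\mathbb Z}q^{\abs{k}}e^{ikt}.
\]
So the left side of \eqref{drop} is at most
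$CN^{-1}\sum_{k\ge0}q^k\lambda_k$. By monotonicity and $q^N\le1/e$, this
is at most $C'N^{-1}\sum_{k<N}\lambda_k$.

\emph{(3) implies (1).} We may assume $L\ge2$, since $\omega_L$ decreases
in $L$.

\emph{Step 1: mixtures.} Suppose that countably many even probability
densities $F_z$ and masses $p_z\ge0$ have the \emph{spectrum}
\[
\Sigma(k):=\sum_zp_z\hat F_z(k)^2\asymp\lambda_k\qquad(k\ge0).
\]
Independently of $X$, draw $Z$ with probabilities $p_z/\Sigma(0)$ and then
$V$ from $F_Z$. Put $W=(Z,X-V)$. The variable $X-V$ is uniform and
independent of $(Z,V)$. Hence $Ku_k=\hat F_Z(k)e^{ik(X-V)}$, and $K^\ast K$
is diagonal with eigenvalues $\Sigma(\abs{k})/\Sigma(0)$. It remains to
find such a family.

\emph{Step 2: blocks.} The Fej\'er kernel $\Phi_n$ is a probability
density with respect to the law of $X$. Its coefficients are
$\Delta_n(k)=(1-\abs{k}/n)_+$. For $m\ge s'$, the function
$\Phi_{s'}(x)(1+\cos mx)$ is also such a density, with coefficients
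$\Delta_{s'}(k)+\frac12\Delta_{s'}(k-m)$ for $k\ge0$.

For $j\ge0$ let $n_j=\#\{k\ge0:\lambda_k\ge L^{-j}\}$ and
$I_{j,s}=\{k\in\mathbb Z:s\le n_{j+1}-k<2s\}$. Call $(j,s)$ \emph{active}
if $4s\le n_{j+1}$ and $I_{j,s}$ meets $[0,n_j)$. For an active pair and
$s'\le s$, give mass $1/s'$ to each density $\Phi_{s'}(x)(1+\cos mx)$
with $m\in I_{j,s}$. The spectrum $\Sigma_{j,s,s'}$ of this block
satisfies, with $d=n_{j+1}-k$,
\begin{equation}\label{block}
\frac1{32}\mathbf 1\{k\in I_{j,s}\}\le\Sigma_{j,s,s'}(k)
\le\frac{2s}{s'}\mathbf 1\{k<s'\}+\frac d{2s}\mathbf 1\{0<d<3s\}.
\end{equation}
For the lower bound, at least $s'/2$ points $m\in I_{j,s}$ have
$\abs{k-m}\le s'/2$. For the upper bound, use
$(x+y/2)^2\le2x^2+y^2/2$, the identity
$\sum_{m\in\mathbb Z}\Delta_{s'}(k-m)=s'$, and
$\Delta_{s'}(k-m)\le\Delta_s(k-m)\le(d/s)\mathbf 1\{0<d<3s\}$ for
$m\in I_{j,s}$.

If $(j,s)$ is active, the least element $k$ of $I_{j,s}$ has $k\ge2s$,
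$\lambda_k\ge L^{-j}$ and $\lambda_{k+2s}<L^{-j-1}$. So
$L^{-j}\le\omega_L(2s)$, and
\begin{equation}\label{ws}
w_s:=\sum_{j:\,(j,s)\text{ active}}L^{-j}\le2\omega_L(2s)\le2\lambda_s .
\end{equation}

\emph{Step 3: choosing the widths $s'$.} The first term on the right of
\eqref{block} adds to the spectrum at low frequencies, and we must keep
its total below $C\lambda_k$. Let $\Lambda_N=\sum_{s\le N}s\lambda_s$.
Call $N$ \emph{slow} if $N\lambda_N>\Lambda_N/4$, and put
\[
v_s=8(\lambda_s-\lambda_{2s})+w_s\mathbf 1\{s\text{ is slow}\}.
\]
We claim that, for all $N$ and all $k\ge0$,
\begin{equation}\label{supply}
\sum_{s\le N}sw_s\le\sum_{s\le N}sv_s,\qquad\sum_{s>k}v_s\le C\lambda_k .
\end{equation}
If $N$ is not slow, then
$\sum_{s\le N}s(\lambda_s-\lambda_{2s})\ge\Lambda_N/2-N\lambda_N
\ge\Lambda_N/4$, and the first inequality follows from \eqref{ws}. If $N$
is slow, it follows by induction, because $v_N\ge w_N$.

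For the second inequality, the telescoping terms contribute at most
$8\lambda_k$. If there is a slow $N>k$, take the least one. By \eqref{ws}
and \eqref{drop}, the other terms contribute at most
\[
\frac CN\sum_{i<N}\lambda_i\le\frac CN(1+\Lambda_N)
\le4C(1+1/\lambda_1)\lambda_N\le C'\lambda_k .
\]
This proves \eqref{supply}.

Regard $sw_s$ as a demand at $s$ and $s'v_{s'}$ as a supply at $s'$. Serve
the demands in increasing order of $s$ from the unused supplies at
$s'\le s$. By \eqref{supply} these never run out. We obtain probability
vectors $(\alpha_{s,s'})_{s'\le s}$ with
$\sum_{s\ge s'}\alpha_{s,s'}sw_s\le s'v_{s'}$ for every $s'$.

\emph{Step 4: the family.} Combine Fej\'er kernels and blocks so that
\[
\Sigma(k)=\sum_{j\ge0}L^{-j}\Big(\Delta_{n_{j+1}}(k)^2
+\sum_{s:\,(j,s)\text{ active}}\ \sum_{s'\le s}
\alpha_{s,s'}\Sigma_{j,s,s'}(k)\Big).
\]
Since $\sum_{s>d/3}d/(2s)\le3$, the bounds \eqref{block} and
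\eqref{supply} give
\[
\Sigma(k)\le4\sum_{j:\,k<n_{j+1}}L^{-j}+2\sum_{s'>k}v_{s'}
\le(8L+2C)\lambda_k .
\]
For the lower bound, let $j$ be least with $k<n_j$, so that
$L^{-j}\ge\lambda_k/L$. Let $s$ be such that $k\in I_{j,s}$. Either
$(j,s)$ is active and \eqref{block} applies, or $4s>n_{j+1}$ and
$\Delta_{n_{j+1}}(k)\ge1/4$. In both cases
$\Sigma(k)\ge\lambda_k/(32L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-universal}]
(1) Apply Lemma \ref{lem-build} with $g_k=\lambda_k^{1/2}u_k$ and
$\delta_k=\Gamma_k=\lambda_k^{1/2}\norm{u_k}_\infty$.

(2) Let $X$ be uniform on the circle. Choose an infinite index set
$J\ni0$ with $\sum_{k\in J}\lambda_k<\infty$. Its complement $J^c$ has
$\sum_{k\in J^c}\lambda_k=\infty$. Assign the indices in $J^c$ to the
functions $\sqrt2\cos(4^jx)$, $j\ge1$, and the indices in $J$ to the
remaining trigonometric functions, with $u_0=1$. Suppose that
\eqref{link} holds.

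Fix a value $w$ of the instrument and a finite set $F\subset J^c$. Put
$c_k=\E[u_k(X)\,|\,W=w]$ and $f=\sum_{k\in F}c_ku_k$. No number
$4^j\pm4^l$ is a power of four, so $f^2$ is a finite combination of the
$u_k$ with $k\in J$. Lacunary sums satisfy
$\norm{f^2}_X\le C\norm{f}_X^2$ with an absolute constant (Zygmund
(1959), Chapter V). Therefore
\[
\Big(\sum_{k\in F}c_k^2\Big)^2=\E[f(X)\,|\,W=w]^2\le\E[f(X)^2\,|\,W=w]
\le C\sum_{k\in F}c_k^2\,\Big(\sum_{k\in J}c_k^2\Big)^{1/2}.
\]
Cancel one factor and integrate over $w$. By \eqref{link} and Jensen's
inequality,
\[
c^2\sum_{k\in F}\lambda_k\le CM\Big(\sum_{k\in J}\lambda_k\Big)^{1/2}.
\]
The right side does not depend on $F$, which contradicts
$\sum_{k\in J^c}\lambda_k=\infty$.
\end{proof}

\end{document}
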